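\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\def\GG{\mathcal{G}}
\def\PP{\mathcal{P}}
\def\EE{\mathcal{E}}
\def\VV{\mathcal{V}}
\def\MM{\mathcal{M}}
\def\HH{\mathcal{H}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{Local minimax rates for learning with indirect observations\\ in bounded convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study statistical learning when the sample is observed through an arbitrary known Markov kernel. The losses form an $L_1$-compact class of $[0,1]$-valued functions, and the unknown law belongs to a closed convex set of uniformly bounded densities. To each law $P$ we attach a critical level, obtained by optimizing a localized bias--variance bound over all corrected losses. One procedure attains this level at every $P$, with a polylogarithmic loss in the sample size and without any margin or entropy parameter. Conversely, if $P$ is interior to the model, this level, computed with another constant, bounds from below up to a logarithm the minimax risk over the laws whose excess risk function is close to that of $P$. For the hard loss, when pure label noise is interior to the model, the procedure is locally minimax in this sense, up to logarithms, at every $P$. We also express the complexity, up to logarithms, through covering numbers for two-point moduli of continuity. For half-spaces with H\"older densities, quadratic excess risk and Laplace errors, the exponent depends on the number of variables used by the best half-space, and not on the dimension.
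\end{abstract}

\section{Introduction}

A decision rule is often trained on measurements less accurate than those to which it will be applied. An exposure may be recorded by questionnaire in the training cohort and by laboratory assay afterwards. The cost of such errors depends on the task: noise on a variable that good rules ignore should cost little. The purpose of this paper is to compute this cost for a given operator, a given class of rules and a given distribution. The model has four ingredients:
\begin{itemize}
\item a couple $(X,Y)$ whose unknown law $P$ belongs to a set $\PP$;
\item a known Markov kernel $A$, which turns $(X,Y)$ into an observation with law $AP$, for instance $(X+W,Y)$ with an independent error $W$;
\item a class $\GG$ of rules, with losses $\ell_g(x,y)=\ell(g(x),y)$;
\item a learner, possibly randomized, which maps $n$ independent observations with law $AP$ to an element of $\GG$.
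\end{itemize}
The risk of $g$ is $R_P(g)=P\ell_g$, and its excess risk is $\EE_P(g)=R_P(g)-\min_\GG R_P$. For $\VV\subset\PP$, the minimax risk is
\[
\MM_n(\VV)=\inf_{\hat g}\sup_{P\in\VV}\E\,\EE_P(\hat g).
\]

With direct observations, the excess risk is bounded by the fixed point of a local complexity \cite{bbm,kolt}. This bound depends on $P$, and it produces fast rates when few rules are nearly optimal. Lower bounds of this kind are known in particular settings, such as the square loss \cite{lrs} or VC classes with bounded label noise \cite{zh}.

Loustau \cite{L12} extended the upper bounds to indirect observations. He replaces each loss by a corrected loss, built from a regularized inverse of $A$, and minimizes the corrected empirical risk. The excess risk is then at most a bias term plus the supremum of an empirical process. With Bernstein parameter $\kappa$, complexity $\rho<1$, smoothness $\gamma$ and ill-posedness $\beta$, a bandwidth tuned with these four numbers gives the rate
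\begin{equation}\label{old}
n^{-\frac{\kappa\gamma}{(2\kappa-1)(\gamma+\beta)+\rho\gamma}}.
\end{equation}
That paper asks for lower bounds for general losses and for adaptive procedures. Later work gave worst-case lower bounds in specific classification models \cite{L13,LM,LMb}, and adaptive bandwidths for finite-dimensional problems with a nondegenerate Hessian \cite{CL}. Invertible corruptions are studied in \cite{vrw}. These results do not say which rate is attainable in a given problem, nor whether correcting the loss is the right way to attain it.

We answer both questions for bounded convex models and compact classes of bounded losses. We let each rule have its own corrected loss, and we choose these corrections to suit the function $\EE_P$. This defines a critical level $\delta_n(P,r)$, where $r$ is a tolerance. The results are the following.
\begin{enumerate}
\item The corrections can be learned along with the rule. One procedure attains the critical level at every $P$, with $n$ replaced by a multiple of $n/\log^2n$. It also adapts to any finite nested family of models (Theorem~\ref{upper}).
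\item At interior points of the model, the critical level with a larger constant $r$ is a local minimax lower bound, up to a factor $\log n$. This holds for every operator and every loss class (Theorem~\ref{lower} and Corollary~\ref{two}).
\item Suppose that the reference measure is interior to the model and gives the same risk to all rules, as pure label noise does for the hard loss. Then the procedure is locally minimax up to logarithms at every $P$, with no further condition (Theorem~\ref{comp}).
\item Up to logarithms, the complexity behind $\delta_n$ is a covering quantity (Theorem~\ref{entropy}).
\end{enumerate}
Here ``local'' refers to the laws whose excess risk function agrees with $\EE_P$ up to multiplicative factors and an additive term at the critical level.

For a single linear functional, the duality between bias--variance bounds and two-point lower bounds is classical \cite{DL,JN,PW}, and our argument starts from it. For many functionals, Juditsky and Nemirovski \cite{JNp} prove that optimized linear statistics are nearly optimal under structural assumptions on the signal set and the norm. Benchmarks attached to one distribution appear in \cite{CaiLow}. Our normalization by the excess risk follows \cite{GK,kolt}, and the median of block means goes back to \cite{NY}. The main step of the lower bound replaces a prior repeatedly by the law of its posterior mean. It is reminiscent of stochastic localization \cite{eldan}, and it uses the relation between sub-Gaussian means and mutual information as in \cite{RZ}.

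Section~2 states the general bounds. Section~3 applies them to errors in variables and to singular value decompositions. Section~4 gives the covering formula, Section~5 concludes, and Section~6 contains the proofs.

\section{General Bounds}

Let $\nu$ be a probability measure on $\mathcal X\times\mathcal Y$ and let $b\ge1$. We identify measures with their densities with respect to $\nu$, and we assume throughout:
\begin{description}
\item[(M)] $\PP$ is a nonempty convex set of probability densities bounded by $b$, closed in $L_2(\nu)$.
\item[(L)] The functions $\ell_g$, $g\in\GG$, take values in $[0,1]$ and form a compact subset of $L_1(\nu)$.
\end{description}
Assumption (M) covers H\"older balls, ellipsoids of bounded densities, and the set of all densities bounded by $b$. By (L), each $R_P$ has a minimizer $g_P$. It need not be unique, and any choice will do. Nothing is assumed on $A$.

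Put $K=\PP-\PP$ and $\mu=A\nu$. For $\Delta\in K$, let $u_\Delta=d(A\Delta)/d\mu$, so that $|u_\Delta|\le b$. The norm of $L_2(\mu)$ is written $\|\cdot\|$. With independent $V_i\sim\mu$ and $\xi_i\sim N(0,1)$, let
\[
\Gamma_n\psi=\frac1n\sum_{i=1}^n\xi_i\psi(V_i).
\]

\begin{defi}
A correction of a bounded function $f$ of $(x,y)$ is any bounded measurable function $\psi$ of the observation. Its bias is
\[
B(f,\psi)=\sup_{\Delta\in K}|\Delta f-(A\Delta)\psi|.
\]
The corrected complexity of a finite class $F$ is
\[
\Omega_n(F)=\inf_{(\psi_f)}\E\max_{f\in F}\big\{B(f,\psi_f)+|\Gamma_n\psi_f|\big\}.
\]
For an infinite class, $\Omega_n$ is the supremum over its finite subclasses.
\end{defi}

The map $f\mapsto\psi_f$ need not be linear. In particular, different functions may be regularized with different bandwidths.

\begin{defi}
For $P\in\PP$ and $\delta,r>0$, let
\[
F_P(\delta)=\Big\{\frac{\ell_g-\ell_{g_P}}{\delta+\EE_P(g)}:g\in\GG\Big\},\qquad
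\omega_n(P,\delta)=\Omega_n(F_P(\delta)).
\]
The critical level is $\delta_n(P,r)=\inf\{\delta>0:\omega_n(P,\delta)\le r\}$.
\end{defi}

The function $\omega_n(P,\delta)$ is nonincreasing in $n$ and in $\delta$. The tolerance $r$ plays the part of the residual constant of \cite{L12}.

\subsection{Upper bound}

The best corrections depend on $\EE_P$, which is unknown, so we estimate it at finer and finer levels. Let $\PP_1\subset\dots\subset\PP_S$ satisfy (M) with the same $\nu$ and $b$; the case $S=1$ is allowed. Fix $P_0\in\PP_1$, and set
\[
J=\lfloor\log_2n\rfloor+1,\qquad k=\lceil16\log n\rceil,\qquad m=\Big\lfloor\frac n{Jk}\Big\rfloor,\qquad d_j=2^{-j},\qquad r_b=\frac1{2400\,b}.
\]
Whenever $m$ appears, $n$ is assumed large enough that $m\ge2$. Let $\GG_0\subset\GG$ be a finite $1/(9bn)$-net for the $L_1(\nu)$ distance between losses. Start from any $g_0\in\GG_0$, with $w_0\equiv1$ and $\HH_0=\GG_0$. For $j=0,\dots,J-1$:
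\begin{enumerate}
\item Let $F_j=\{(\ell_g-\ell_{g_j})/w_j(g):g\in\GG_0\}$. Take the largest model for which $\Omega_m(F_j)<1/(384b)$, and corrections $(\psi_g)$ achieving this inequality.
\item On each of $k$ new blocks of $m$ observations, with empirical measure $\tilde P_m$, compute
\[
P_0(\ell_g-\ell_{g_j})+w_j(g)\,(\tilde P_m-AP_0)\psi_g .
\]
Let $\hat R_j(g)$ be a median of these $k$ numbers. If no model qualifies, let $\hat R_j\equiv0$.
\item Let $g_{j+1}$ minimize $\hat R_j$ on $\GG_0$. Let $w_{j+1}(g)$ be $d_j+\hat R_j(g)-\hat R_j(g_{j+1})$, rounded up to a multiple of $d_{j+1}$. Let
\[
\HH_{j+1}=\Big\{g\in\HH_j:\hat R_j(g)\le\min_{\HH_j}\hat R_j+d_j/2\Big\}.
\]
\end{enumerate}
The output $\hat g_n$ is any element of $\HH_J$. Ties are broken in a fixed order. Since $(g_j,w_j)$ takes countably many values, the procedure is measurable.

\begin{thm}\label{upper}
For every $i\le S$ and every $P\in\PP_i$,
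\[
\E\,\EE_P(\hat g_n)\le2\,\delta_m(P,r_b)+\frac3n,
\]
where $\delta_m$ is computed in the model $\PP_i$.
\end{thm}

No Bernstein condition is needed, and the bound does not depend on $S$. Late steps may use a model that does not contain $P$. This does no harm, because they choose only among the rules kept by the earlier steps. From now on, $\hat g_n$ is run with any nested family containing $\PP$.

\subsection{Lower bound}

\begin{defi}
Let $0<t\le1/(6b)$. A law $P$ is $t$-interior if $P\ge t\nu$ and $P+tK\subset\PP$.
\end{defi}

In a H\"older ball, every density bounded away from zero whose norm is smaller than the radius is $t$-interior for some $t$.

\begin{thm}\label{lower}
Let $P$ be $t$-interior. Let $0<\delta\le\delta'$ and $0<\theta\le1$ satisfy
\[
\omega_n(P,\delta)\ge\frac5{t\theta},\qquad\omega_n(P,\delta')\le(1-\theta)\,\omega_n(P,\delta).
\]
Put $\VV=\{P'\in\PP:\frac\theta2\EE_P-\delta'\le\EE_{P'}\le2\EE_P+2\delta\text{ on }\GG\}$. Then
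\[
\MM_n(\VV)\ge\frac{\delta}{4\log_2n+28},\qquad\text{and}\qquad\MM_{n'}(\VV)\ge\frac\delta{24}\quad\text{for }1\le n'\le\sqrt n .
\]
\end{thm}

The second inequality removes the logarithm when the critical level is a power of $\log n$. The first one combines with Theorem~\ref{upper} as follows.

\begin{cor}\label{two}
Let $P$ be $t$-interior, $\underline\delta=\delta_n(P,10/t)$ and $\bar\delta=\max\{\delta_m(P,r_b/10),1/n\}$. Put $\VV=\{P'\in\PP:\frac14\EE_P-2\bar\delta\le\EE_{P'}\le2\EE_P+2\bar\delta\}$. Then
\[
\frac{\underline\delta}{8\log_2n+56}\le\MM_n(\VV)\le\sup_{P'\in\VV}\E\,\EE_{P'}(\hat g_n)\le5\,\bar\delta .
\]
\end{cor}

The lower bound applies to learners that know $P$, whereas $\hat g_n$ does not know it. The two sides agree up to logarithms if, for instance, $\delta_n(P,r)\asymp n^{-a}$ for each fixed $r$, with the same $a\in(0,1]$. They may differ when $\omega_n(P,\cdot)$ is nearly constant over many scales.

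\subsection{Optimality at every distribution}

In classification, we can dispense with both the interior assumption on $P$ and any regularity of $\omega_n$. Assume:
\begin{description}
\item[(N)] $\nu$ is $t$-interior, and $R_\nu$ is constant on $\GG$.
\end{description}
The second condition holds if, under $\nu$, the label is uniform and independent of $X$, and $\sum_y\ell(\cdot,y)$ is constant. This includes the hard loss with any number of classes.

Let $L_n=C_0\log n$, where $C_0$ is a sufficiently large constant depending only on $b$ and $t$. Define
\begin{align*}
\VV_n(P,\delta)&=\{P'\in\PP:L_n^{-2}\EE_P-\delta\le\EE_{P'}\le\EE_P+\delta\},\\
\delta_n^\star(P)&=\sup\{\delta\ge0:\MM_n(\VV_n(P,\delta))\ge\delta/L_n\}.
\end{align*}
On $\VV_n(P,\delta)$, the fixed rule $g_P$ has excess risk at most $\delta$. Thus $\delta_n^\star(P)$ is the largest level at which no learner, even one designed for $P$, improves on this trivial guarantee by more than a logarithm. Its definition does not mention corrected losses.

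\begin{thm}\label{comp}
Under (N), for every $P\in\PP$ and $n\ge2$,
\[
\delta_n(P,r_b)\le\max\Big\{L_n\delta_n^\star(P),\frac2n\Big\},\qquad
\delta_n^\star(P)\le\max\Big\{\delta_m\Big(P,\frac1{200\,bL_n^3}\Big),\frac{6L_n}{n^2}\Big\}.
\]
Consequently, for every $P\in\PP$,
\[
\E\,\EE_P(\hat g_n)\le2L_m\,\delta_m^\star(P)+\frac7m .
\]
\end{thm}

All our neighborhoods allow an additive term. If $P$ satisfies a Bernstein condition, its neighbors satisfy one only up to that term. We do not claim a lower bound over the smaller set of laws that satisfy it exactly.

\section{Applications}

We first recover \eqref{old} from a stability estimate for $A$.

\begin{cor}\label{rates}
Let $\gamma>0$, $\beta\ge0$, $\kappa\ge1$ and $0<\rho<1+\beta/\gamma$. Suppose that, for some $C_1$:
\begin{description}
\item[(S)] $\|\Delta\|_{L_2(\nu)}\le C_1\|u_\Delta\|^{\gamma/(\gamma+\beta)}$ for all $\Delta\in K$;
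\item[(B)] $\|\ell_g-\ell_{g_P}\|^2_{L_2(\nu)}\le C_1\EE_P(g)^{1/\kappa}$ for all $g\in\GG$;
\item[(E)] the $\epsilon$-entropy of $\{\ell_g\}$ in $L_2(\nu)$ is at most $C_1\epsilon^{-2\rho}$ for all $\epsilon>0$.
\end{description}
Then $\E\,\EE_P(\hat g_n)\le C(n/\log^2n)^{-\frac{\kappa\gamma}{(2\kappa-1)(\gamma+\beta)+\rho\gamma}}$.
\end{cor}

The procedure uses neither $\kappa$ nor $\rho$. Within a finite nested family of models, it does not need to know $\gamma$ either.

\subsection{Errors in variables}

Suppose that we observe $(X+W,Y)$, where $\mathcal Y$ is finite and the density $\eta$ of $W$ has Fourier transform of modulus at least $c(1+|\cdot|)^{-\beta}$. Let $\nu$ be uniform on $\mathcal X\times\mathcal Y$, with $\mathcal X\subset\R^d$ bounded. Suppose that the densities, extended by zero, lie in a ball of $C^\gamma(\R^d)$. Smoothing with a band-limited kernel of high order gives $\|\Delta\|_{L_2(\nu)}\le C(\lambda^\gamma+\lambda^{-\beta}\|u_\Delta\|)$ for $\lambda\le1$. Hence (S) holds. For independent error coordinates one takes $\beta=\beta_1+\dots+\beta_d$, so \eqref{old} deteriorates with the dimension. The next example shows that the local rate need not do so.

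Let $d\ge2$, $\gamma\ge1$ and $b>1$. Let $\nu$ be the product of $N(0,I_d)$ and the uniform law on $\{0,1\}$. Let $\PP$ consist of the densities $p$ with $\|p(\cdot,y)\|_{C^\gamma(\R^d)}\le b$ for $y=0,1$. The error $W$ has independent standard Laplace coordinates. We use the hard loss and the half-spaces
\[
g_{v,a}(x)=\mathbf 1\{v\cdot x>a\},\qquad|v|=1,\quad|a|\le1 .
\]
Assumptions (M), (L) and (N) hold. The Bayes classifier need not be a half-space.

\begin{cor}\label{half}
In this setting, suppose that $g_P=g_{v^*,a^*}$ with $|a^*|<1$, and that $\EE_P(g_{v,a})\asymp|v-v^*|^2+|a-a^*|^2$ on $\GG$. Let $s$ be the number of nonzero coordinates of $v^*$. Then, as $n\to\infty$ with $P$ and $r$ fixed, both $\delta_n(P,r)$ and $\delta_n^\star(P)$ equal
\[
n^{-\frac{2\gamma}{2\gamma+4s+1}+o(1)},
\]
and $\E\,\EE_P(\hat g_n)$ is at most of this order.
\end{cor}

Only the errors on the $s$ relevant variables affect the exponent, although $\hat g_n$ is not told which they are. The bias--variance balance of \cite{L12} for the hard loss, with $\kappa=2$ and $\rho\to0$, gives the exponent $2\gamma/(3\gamma+4d)$. In the direct case, the gain from smoothing across the boundary is due to Horowitz \cite{horowitz}.

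\subsection{Singular value decomposition}

Let $\mathcal Y$ be finite, and let $\nu$ be the product of $\nu_X$ and the uniform law. Let $(\phi_i)$ be an orthonormal basis of $L_2(\nu_X)$, and write $c_{i,y}$ for the coefficients of $\Delta(\cdot,y)$. Assume that for all $\Delta\in K$,
\begin{equation}\label{svd}
\sum_{i,y}i^{2\gamma}c_{i,y}^2\le C_1,\qquad\sum_{i,y}i^{-2\beta}c_{i,y}^2\le C_1\|u_\Delta\|^2 .
\end{equation}
This describes an ellipsoid in the singular basis of an operator with singular values of order $i^{-\beta}$. H\"older's inequality gives (S). There is also a bound that needs no entropy condition.

\begin{cor}\label{spectral}
Under \eqref{svd} and (B),
\[
\E\,\EE_P(\hat g_n)\le C(n/\log^2n)^{-\frac{\kappa\gamma}{(2\kappa-1)(\gamma+\beta+1/2)}}.
\]
\end{cor}

It is conjectured in \cite[Section 3.2]{L12} that \eqref{old} is minimax in the spectral setting. Under (M), (L) and \eqref{svd}, this fails whenever $\rho\gamma>\kappa-1/2$, because the last bound is then polynomially smaller.

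\section{Complexity and Covering Numbers}

The infimum over corrections can be eliminated. For $\epsilon>0$, consider the seminorm
\[
|f|_\epsilon=\sup\{|\Delta f|:\Delta\in K,\ \|u_\Delta\|\le\epsilon\}.
\]
This is the two-point modulus of continuity \cite{DL} of the functional $P\mapsto Pf$. Put $\epsilon_j=(2^j/n)^{1/2}$ and $j_n=\lceil\log_2n\rceil$. Let $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. Let $e_j(F)$ be the infimum of the numbers $a$ such that $F$ can be split into at most $N_j$ sets of $|\cdot|_{\epsilon_j}$-diameter at most $a$.

\begin{thm}\label{entropy}
Let $F$ be a class of bounded functions which contains $0$ and is totally bounded in $L_1(\nu)$. Then, for a universal constant $C$,
\[
\frac1{Cb}\max_{0\le j\le j_n}\frac{e_j(F)}{j+1}\le\Omega_n(F)\le Cb\sum_{j=0}^{j_n}e_j(F).
\]
\end{thm}

So $\omega_n(P,\delta)$ and $\max_je_j(F_P(\delta))$ agree up to a factor of order $\log n$. In the proof, each link of a chain is regularized at its own level.

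For example, let $(\phi_i)$ now be singular functions of $\Delta\mapsto u_\Delta$ on the mean-zero subspace of $L_2(\nu)$, with arbitrary singular values $b_i$. If $K$ lies between two multiples of the ellipsoid with semi-axes $a_i\phi_i$, then
\[
|f|_\epsilon^2\asymp\sum_i\langle f,\phi_i\rangle^2\min(a_i^2,\epsilon^2/b_i^2),
\]
since $|\cdot|_\epsilon$ is, up to constants, the support function of an intersection of two coaxial ellipsoids. Theorem~\ref{entropy} then describes from both sides the interaction between the spectrum and the loss class, a question raised in \cite[Section 4]{L12}.

\section{Conclusion}

In bounded convex models, a localized bias--variance bound governs learning from indirect observations from above and, at interior points, from below. Under (N), iterated loss correction is locally minimax up to logarithms at every distribution.

Several questions remain. The operator is assumed known, and the constants depend on the density bound $b$. The lower bounds concern learners with values in $\GG$. We do not know the smallest possible logarithmic factors. Finally, each step of the procedure is a convex program indexed by a net of $\GG$, and we make no claim of computational efficiency.

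\section{Proofs}

Constants $c,C$ may change from line to line. We use Fan's minimax theorem \cite{fan}: if a real function is concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set, then $\max_x\inf_y=\inf_y\max_x$. By (M), the set $K$ is convex, symmetric and weakly compact in $L_2(\nu)$.

Taking linear combinations of corrections gives the following property.
\begin{description}
\item[(P)] If each element of $F'$ is a finite sum $\sum c_if_i$ with $f_i\in F$ and $\sum|c_i|\le\Lambda$, then $\Omega_n(F')\le\Lambda\,\Omega_n(F)$.
\end{description}
In particular, $\omega_n(P,\delta)$ is nonincreasing in $\delta$. It is nonincreasing in $n$ by convexity, since $\Gamma_{n+1}$ is an average of $n+1$ copies of $\Gamma_n$. The zero correction gives $\omega_n(P,\delta)\le2/\delta$. Finally, $e^{x/2}\le1+2x/3$ on $[0,1]$, so
\begin{equation}\label{mgf}
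\E e^{\Gamma_n\phi}=\big(\mu\, e^{\phi^2/(2n^2)}\big)^n\le\exp\Big(\frac{2\|\phi\|^2}{3n}\Big)\qquad\text{whenever }|\phi|\le n .
\end{equation}

\subsection{Proof of Theorem~\ref{upper}}

\begin{lemma}\label{mom}
Let $F$ be finite, let $P,P_0\in\PP$, and suppose that $\E\max_f\{B(f,\psi_f)+|\Gamma_m\psi_f|\}\le\epsilon$. Let $\hat T_f$ be a median of $P_0f+(\tilde P_m-AP_0)\psi_f$ over $k$ independent blocks drawn from $AP$. Then $\max_f|\hat T_f-Pf|\le12b\epsilon$ with probability at least $1-e^{-k/8}$.
\end{lemma}

\begin{proof}
The function $\Psi(x)=\max_f\{B(f,\psi_f)+|x_f|\}$ is convex, and $\Psi(cx)\le c\Psi(x)$ for $c\ge1$. On one block $Z_1,\dots,Z_m$, the maximal error is at most $\Psi((\tilde P_m-AP)\psi)$. By symmetrization, its mean is at most $\E\Psi(\frac2m\sum_i\varepsilon_i\psi(Z_i))$, with independent signs $\varepsilon_i$.

Write $\mu=b^{-1}AP+(1-b^{-1})\mu'$ with $\mu'$ a probability. Independently for each $i$, with probability $1/b$ let $V_i=Z_i$ and $\xi_i=\varepsilon_i|\xi_i'|$, where $\xi_i'\sim N(0,1)$. Otherwise draw $V_i\sim\mu'$ and $\xi_i\sim N(0,1)$ afresh. Then $(V_i,\xi_i)$ has law $\mu\otimes N(0,1)$, and
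\[
\E[\xi_i\psi(V_i)\mid Z,\varepsilon]=\sqrt{2/\pi}\;b^{-1}\varepsilon_i\psi(Z_i).
\]
By Jensen's inequality, the mean error is at most $\sqrt{2\pi}\,b\epsilon\le3b\epsilon$. A block therefore has error above $12b\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the blocks with probability at most $e^{-k/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $\EE=\EE_P$. We may assume $\delta_m(P,r_b)<1$. Let $j^*$ be the largest $j\le J-1$ with $d_j>\delta_m(P,r_b)$, so that $d_{j^*}\le2\max\{\delta_m(P,r_b),1/n\}$. Some $g^\circ\in\GG_0$ satisfies $\EE(g^\circ)\le1/(9n)\le d_j/9$ for all $j\le J-1$. Consider the property
\begin{equation}\label{inv}
\EE(g_j)\le d_j,\qquad\tfrac12(d_j+\EE)\le w_j\le4(d_j+\EE)\ \text{ on }\GG_0,\qquad g^\circ\in\HH_j .
\end{equation}
It holds for $j=0$. Suppose that it holds for some $j\le j^*$. Writing $\ell_g-\ell_{g_j}=(\ell_g-\ell_{g_P})-(\ell_{g_j}-\ell_{g_P})$ expresses each element of $F_j$ through two elements of $F_P(d_j)$, with coefficients of modulus at most $2$ and $4$. By (P), in the model $\PP_i$,
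\[
\Omega_m(F_j)\le6r_b<\frac1{384b}.
\]
So the selected model contains $\PP_i$, and hence $P$. By Lemma~\ref{mom}, with conditional probability at least $1-n^{-2}$, the function $\tilde R=\hat R_j+\EE(g_j)$ satisfies $|\tilde R-\EE|\le w_j/32\le(d_j+\EE)/8$. On this event,
\[
\tfrac78\EE-\tfrac18d_j\le\tilde R\le\tfrac98\EE+\tfrac18d_j,\qquad
-\tfrac18d_j\le\min_{\GG_0}\tilde R\le\min_{\HH_j}\tilde R\le\tilde R(g^\circ)\le\tfrac14d_j .
\]
It follows that $\EE(g_{j+1})\le3d_j/7\le d_{j+1}$, that $g^\circ\in\HH_{j+1}$, and that
\[
\tfrac78\EE+\tfrac58d_j\le w_{j+1}\le\tfrac98\EE+\tfrac74d_j .
\]
This gives \eqref{inv} for $j+1$. Moreover, every $g\in\HH_{j+1}$ has $\tilde R(g)\le3d_j/4$, and so $\EE(g)\le d_j$.

The sets $\HH_j$ are always nonempty and decreasing. Thus $\EE(\hat g_n)\le d_{j^*}$, except with probability at most $Jn^{-2}\le1/n$. Since $\EE\le1$, the theorem follows.
\end{proof}

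\subsection{Proof of Theorem~\ref{lower}}

The first lemma shows that, when no good correction exists, there is a sub-Gaussian random perturbation that moves the risks by a large amount.

\begin{lemma}\label{dual}
Let $\Omega_n(F)<\infty$ and $\epsilon>0$. There is a symmetric random element $\Delta$ of $K$, taking finitely many values, such that:
\begin{enumerate}
\item[(i)] $\E\sup_{f\in F}|\Delta f|\ge\Omega_n(F)-\epsilon$;
\item[(ii)] $\E\sup_{f\in F'}|\Delta f|\le\Omega_n(F')$ for every class $F'$;
\item[(iii)] $\E\cosh((A\Delta)\phi)\le\exp(2\|\phi\|^2/(3n))$ whenever $|\phi|\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a cost $\epsilon$, we may take $F$ finite. Consider the pairs $(\pi,D)$ of the following form. The $\pi_{f,\pm}$, $f\in F$, are nonnegative functions of $(V_i,\xi_i)_{i\le n}$ with sum one. With $\bar\pi_f=\E(\pi_{f,+}+\pi_{f,-})$, each $D_f$ belongs to $\bar\pi_fK$. These pairs form a bounded, closed and convex subset of a product of $L_2$ spaces, which is therefore weakly compact. The function
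\[
\mathcal L(\pi,D;\psi)=\sum_{f\in F}\Big\{D_ff-(AD_f)\psi_f+\E\big[(\pi_{f,+}-\pi_{f,-})\Gamma_n\psi_f\big]\Big\}
\]
is affine in $\psi$, and is affine and weakly continuous in $(\pi,D)$. Its maximum over $(\pi,D)$ is $\E\max_f\{B(f,\psi_f)+|\Gamma_n\psi_f|\}$. By the minimax theorem, some pair satisfies $\inf_\psi\mathcal L=\Omega_n(F)$. Since this infimum is finite, the part of $\mathcal L$ that is linear in $\psi$ vanishes, and $\sum_fD_ff=\Omega_n(F)$.

Given $(V_i,\xi_i)_{i\le n}$, draw $(\hat f,\hat s)$ with probabilities $\pi$, and put $\Delta=D_{\hat f}/\bar\pi_{\hat f}$. The two identities become
\[
(A\Delta)\psi=\E[\hat s\,\Gamma_n\psi\mid\hat f]\quad\text{for all bounded }\psi,\qquad\E[\Delta\hat f]=\Omega_n(F).
\]
The second gives (i). The first gives (iii), by Jensen's inequality and \eqref{mgf}. It also gives $|\Delta f|\le\E[B(f,\psi)+|\Gamma_n\psi|\mid\hat f]$ for all $f$ and $\psi$. This proves (ii) for finite classes, and then for all classes because $\Delta$ takes finitely many values. Multiplying $\Delta$ by an independent sign preserves (i)--(iii).
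\end{proof}

The data may reveal much about a perturbation drawn from this prior, so its Bayes risk need not be large. We use a sequence of priors instead.

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: a prior supported by the neighborhood.} Put $\omega=\omega_n(P,\delta)$, and consider the seminorms
\[
N(\Delta)=t\sup_{f\in F_P(\delta)}|\Delta f|,\qquad N'(\Delta)=t\sup_{f\in F_P(\delta')}|\Delta f|.
\]
Apply Lemma~\ref{dual} to $F_P(\delta)$ with $\epsilon=1/(2t)$. Then $\E N\le t\omega$ and $\E(N-N')\ge t\theta\omega-1/2$. Let $\mathcal A$ be the event $\{N\ge1,\ N'\le(1-\theta/2)N\}$. Outside $\mathcal A$, we have $N-N'\le1+\theta N/2$. Hence
\[
\E[N\mathbf 1_{\mathcal A}]\ge\tfrac12t\theta\omega-\tfrac32\ge1 .
\]
Define the law of $\Delta_0$ by
\[
\E h(\Delta_0)=\frac{\E[N\mathbf 1_{\mathcal A}\,h(\Delta/N)]}{\E[N\mathbf 1_{\mathcal A}]}.
\]
Then $\Delta_0$ is symmetric, takes finitely many values in $K$, and satisfies $N(\Delta_0)=1$ and $N'(\Delta_0)\le1-\theta/2$. If $h\ge0$ is convex and $h(0)=0$, then $Nh(\Delta/N)\le h(\Delta)$ on $\mathcal A$, so $\E h(\Delta_0)\le\E h(\Delta)$. Taking $h(\Delta)=\cosh((A\Delta)\phi)-1$ and using symmetry, we obtain the case $i=0$ of
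\begin{equation}\label{sg}
\E\Delta_i=0,\qquad\E e^{(A\Delta_i)\phi}\le\exp\Big(\frac{2\|\phi\|^2}{3n}\Big)\quad\text{whenever }|\phi|\le n .
\end{equation}

Let $\mathcal C$ be the convex hull of the values of $\Delta_0$. On this polytope, $N\le1$ and $N'\le1-\theta/2$. For $\Delta\in\mathcal C$, the law $P_\Delta=P+t\Delta$ belongs to $\PP$, and
\begin{equation}\label{exc}
\EE_{P_\Delta}(g)=\EE_P(g)+t\Delta(\ell_g-\ell_{g_P})+H(\Delta),
\end{equation}
where
\[
H(\Delta)=\sup_{g\in\GG}\{-\EE_P(g)-t\Delta(\ell_g-\ell_{g_P})\}.
\]
Since $N\le1$, we have $0\le H\le\delta N$ on $\mathcal C$. By \eqref{exc}, the bound on $N$ gives $\EE_{P_\Delta}\le2\EE_P+2\delta$, and the bound on $N'$ gives $\EE_{P_\Delta}\ge\frac\theta2\EE_P-\delta'$. So $P_\Delta\in\VV$.

If $N(\Delta)=1$, then by (L) some $g$ satisfies $t|\Delta(\ell_g-\ell_{g_P})|=\delta+\EE_P(g)$. Hence $H(\Delta)\ge\delta$ or $H(-\Delta)\ge\delta$. By symmetry, $\E H(\Delta_0)\ge\delta/2$.

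\emph{Step 2: a sequence of priors.} Fix $n'\le n$. Given $\Delta_i$, draw a new sample $\mathcal Z_i$ of size $n'$ from $AP_{\Delta_i}$, and set
\[
\Delta_{i+1}=\E[\Delta_i\mid\mathcal Z_i].
\]
All $\Delta_i$ take values in $\mathcal C$, and they satisfy \eqref{sg} by Jensen's inequality. For any learner $\hat g$ based on $\mathcal Z_i$, conditioning in \eqref{exc} gives
\begin{align*}
\E\,\EE_{P_{\Delta_i}}(\hat g)&=\E\big[\EE_P(\hat g)+t\Delta_{i+1}(\ell_{\hat g}-\ell_{g_P})\big]+\E H(\Delta_i)\\
&\ge\E H(\Delta_i)-\E H(\Delta_{i+1}).
\end{align*}
Each of these differences is therefore at most $\MM_{n'}(\VV)$. Summing over $i\le q$,
\begin{equation}\label{tele}
(q+1)\,\MM_{n'}(\VV)\ge\frac\delta2-\E H(\Delta_{q+1}).
\end{equation}

\emph{Step 3: the information decreases geometrically.} Let $\Pi_i$ be the law of $\Delta_i$, and let $\hat\Pi_i$ be its conditional law given $\mathcal Z_i$. Let $I_i=\E\,\mathrm{KL}(\hat\Pi_i,\Pi_i)$ be the mutual information. We have
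\[
I_i\le n'\,\E\,\mathrm{KL}(AP_{\Delta_i},AP)\le n'\,\E\,\chi^2(AP_{\Delta_i},AP).
\]
Since $P\pm t\Delta_i\ge0$, we have $|tA\Delta_i|\le AP$. Also $AP\ge t\mu$. These two facts give
\begin{equation}\label{info}
I_i\le n',\qquad I_i\le n't\,\E\|u_{\Delta_i}\|^2 .
\end{equation}
Fix $\mathcal Z_i$, write $\bar u=u_{\Delta_{i+1}}$, and put $\phi=n\bar u/b$, so that $|\phi|\le n$. The variational formula for relative entropy and \eqref{sg} give
\[
\mathrm{KL}(\hat\Pi_i,\Pi_i)\ge(A\Delta_{i+1})\phi-\frac{2\|\phi\|^2}{3n}
=n\|\bar u\|^2\Big(\frac1b-\frac2{3b^2}\Big)\ge\frac{n\|\bar u\|^2}{3b}.
\]
Taking expectations, and using \eqref{info} and $t\le1/(6b)$,
\[
I_{i+1}\le n't\,\frac{3b}n\,I_i\le\frac{n'}{2n}\,I_i .
\]
Thus $I_q\le1/32$ for $q=\lceil\log_2n\rceil+5$. If $n'\le\sqrt n$, then $I_1\le1/2$, and $q=5$ suffices.

Finally, $\Delta_{q+1}=\int\Delta\,d(\hat\Pi_q-\Pi_q)$ because $\Delta_q$ is centered. Since $N\le1$ on $\mathcal C$, Pinsker's inequality gives $\E N(\Delta_{q+1})\le\sqrt{2I_q}\le1/4$. Hence $\E H(\Delta_{q+1})\le\delta/4$, and \eqref{tele} yields $\MM_{n'}(\VV)\ge\delta/(4q+4)$. This proves both inequalities.
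\end{proof}

\subsection{Proofs of Corollary~\ref{two} and Theorem~\ref{comp}}

\begin{proof}[Proof of Corollary~\ref{two}]
We have $\underline\delta\le\bar\delta$. If $\underline\delta>0$, Theorem~\ref{lower} applies with $\delta=\underline\delta/2$, $\delta'=2\bar\delta$ and $\theta=1/2$, and gives the lower bound.

For the upper bound, let $P'\in\VV$. Then $2\bar\delta+\EE_P\le5(2\bar\delta+\EE_{P'})$. So each element of $F_{P'}(2\bar\delta)$ is a combination of two elements of $F_P(2\bar\delta)$, with coefficients of modulus at most $5$. By (P), $\omega_m(P',2\bar\delta)\le r_b$. Theorem~\ref{upper} gives the bound $4\bar\delta+3/n$. More precisely, its proof gives $2\max\{2\bar\delta,1/n\}+1/n\le5\bar\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
Write $L=L_n$. For the first inequality, suppose that $\delta_0=\delta_n(P,r_b)/2$ exceeds $1/n$. Put $I=\lceil\log_2(4n/r_b)\rceil$ and $\theta=1/(2I)$. We have
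\[
\omega_n(P,\delta_0)>r_b,\qquad\omega_n(P,2^I\delta_0)\le r_b/2,\qquad(1-\theta)^I\ge1/2 .
\]
Hence there is a smallest $i<I$ such that $\delta=2^i\delta_0$ satisfies $\omega_n(P,2\delta)\le(1-\theta)\omega_n(P,\delta)$. By minimality, $\omega_n(P,\delta)\ge r_b/2$.

Let $\tau=t\theta r_b/20$ and $Q=(1-\tau)\nu+\tau P$. By convexity, $Q$ is $(t/2)$-interior. By (N), $\EE_Q=\tau\EE_P$. With $g_Q=g_P$, this gives $\omega_n(Q,\tau x)=\omega_n(P,x)/\tau$ for all $x>0$. So Theorem~\ref{lower} applies to $Q$ at the levels $\tau\delta$ and $2\tau\delta$. The minimax risk over
\[
\{P'\in\PP:\tfrac12\theta\tau\EE_P-2\tau\delta\le\EE_{P'}\le2\tau\EE_P+2\tau\delta\}
\]
is therefore at least $\tau\delta/(4\log_2n+28)$. Choose $C_0$ so that $L\ge\max\{1/\tau,\,2/\theta,\,8\log_2n+56\}$ for all $n\ge2$. This set is then contained in $\VV_n(P,2\tau\delta)$, and
\[
\delta_n^\star(P)\ge2\tau\delta\ge\delta_n(P,r_b)/L .
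\]

For the second inequality, let $\delta$ exceed its right-hand side, and let $P'\in\VV_n(P,\delta)$. Apply Lemma~\ref{mom} under $P'$, with $\epsilon=1/(192bL^3)$, to the elements of $F_P(\delta)$ indexed by a finite $1/(bn^2)$-net of $\GG$. With probability at least $1-n^{-2}$, this estimates $R_{P'}(g)-R_{P'}(g_P)$ on the net with error at most
\[
\frac{\delta+\EE_P(g)}{16L^3}\le\frac{\delta+\EE_{P'}(g)}{8L}.
\]
The net contains a rule with excess risk at most $n^{-2}$. On this event, the minimizer of the estimates therefore has excess risk at most $2n^{-2}+\delta/(2L)$. Its mean excess risk is at most $3n^{-2}+\delta/(2L)<\delta/L$, uniformly in $P'$. This proves the second inequality.

The last assertion follows from Theorem~\ref{upper} and the first inequality at sample size $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{entropy}}

\emph{Upper bound.} The minimax theorem on $K$ gives the classical identity
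\begin{equation}\label{single}
\inf_\psi\{B(h,\psi)+\epsilon\|\psi\|\}=\max_{\Delta\in K}\inf_\psi\{\Delta h-\mu(u_\Delta\psi)+\epsilon\|\psi\|\}=|h|_\epsilon .
\end{equation}
Let $a_j>e_j(F)$. Choose maps $\pi_j:F\to F$ with at most $N_j$ values, such that $\pi_0=0$ and $|f-\pi_jf|_{\epsilon_j}<a_j$. For $j\ge1$ there are at most $N_j^2$ links $h=\pi_jf-\pi_{j-1}f$. Each satisfies $|h|_{\epsilon_j}<a_j'$, where $a_j'=a_j+\sqrt2\,a_{j-1}$.

By \eqref{single}, each link has a correction with bias at most $a_j'$ and norm at most $a_j'/\epsilon_j$. Set it to zero where its modulus exceeds $M=a_j'/\epsilon_j^2$. This increases the bias by at most $b\|\psi\|^2/M\le ba_j'$. For these truncated corrections, \eqref{mgf} gives $\E\exp(\pm n\Gamma_n\psi_h/M)\le\exp(2^j)$. Hence
\[
\E\max_h|\Gamma_n\psi_h|\le\frac Mn\big(\log(2N_j^2)+2^j\big)\le Ca_j'.
\]
Correct $f$ by the sum of the corrections of its links up to level $j_n$. The remainder $f-\pi_{j_n}f$ adds a bias of at most $ba_{j_n}$, since $\|u_{\Delta/b}\|\le1\le\epsilon_{j_n}$ for all $\Delta\in K$. Summing over $j$ proves the upper bound.

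\emph{Lower bound.} We use two standard facts. A sum $T$ of independent $[0,1]$-valued variables satisfies $T\ge\E T/2$, except with probability at most $e^{-\E T/8}$. By Sudakov's inequality, $N$ centered jointly Gaussian variables at mutual $L_2$ distances at least $\sigma$ have expected maximum at least $c\sigma\sqrt{\log N}$. The truncated distances below are borrowed from Talagrand \cite{tal}.

Since $|f|_\epsilon\le b\|f\|_{L_1(\nu)}$, it suffices to treat finite $F$. Let $a>\Omega_n(F)$, and take corrections with all biases at most $a$ and $\E\max_f|\Gamma_n\psi_f|\le a$. For $\chi=\psi_f-\psi_{f'}$,
\begin{equation}\label{red}
|f-f'|_{\epsilon_j}\le2a+\sup\{\mu(u\chi):|u|\le b,\ \|u\|\le\epsilon_j\}.
\end{equation}
For a large universal constant $C_2$, put
\[
M_i=C_2an2^{-i},\qquad D_i(\chi)=\big\|\min(|\chi|/M_i,1)\big\| .
\]
Each $D_i$ satisfies the triangle inequality.

We first bound every difference $\chi$. The variable $U=(\sum_l\chi(V_l)^2)^{1/2}$ satisfies $\E U\le3an$, because $\E|\Gamma_n\chi|\le2a$. If $nD_5(\chi)^2\ge8$, then $U\ge2M_5$ with probability above $1/2$, which is impossible for $C_2\ge96$. So $D_5(\chi)^2\le8/n$, and in particular $\mu(|\chi|>M_5)\le8/n$. Now $U$ is at least the average of those $|\chi(V_l)|$ that exceed $M_5$. Given that one of them does, the number of the others has mean at most $8$. Jensen's inequality therefore gives $\E U\ge\frac n9\mu(|\chi|\mathbf 1\{|\chi|>M_5\})$. Thus
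\begin{equation}\label{top}
\mu(|\chi|\mathbf 1\{|\chi|>M_5\})\le27a,\qquad\|\chi\mathbf 1\{|\chi|\le M_5\}\|\le Ca\sqrt n .
\end{equation}
With \eqref{red}, this proves $e_j(F)\le Cba$ for $j\le5$.

Let $i\ge6$. Suppose that $\lceil\exp(2^i/32)\rceil$ corrections are at mutual $D_i$-distances above $\epsilon_i$. Each of their differences satisfies $U^2\ge M_i^22^{i-1}$, except with probability at most $\exp(-2^i/8)$. So all of them do, with probability at least $1/2$. Sudakov's inequality, conditionally on the $V_l$, then gives $a\ge cM_i2^i/n=cC_2a$. This is false for large $C_2$. A maximal separated set therefore yields a partition of $F$ into at most $\exp(2^i/32)$ cells, in each of which $D_i(\chi)\le2\epsilon_i$.

For $j\ge6$, the common refinement of these partitions over $6\le i\le j$ has at most $\exp(2^j/16)\le N_j$ cells. Within a cell, we bound the supremum in \eqref{red} by splitting according to the size of $\chi$:
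\begin{itemize}
\item the set $\{|\chi|\le M_j\}$ contributes at most $2M_j\epsilon_j^2=2C_2a$;
\item each set $\{M_i<|\chi|\le M_{i-1}\}$, $6\le i\le j$, contributes at most $4bM_{i-1}\epsilon_i^2=8bC_2a$;
\item the set $\{|\chi|>M_5\}$ contributes at most $27ba$, by \eqref{top}.
\end{itemize}
Hence $e_j(F)\le Cb(j+1)a$. \qed

\subsection{Proofs of Corollaries~\ref{rates} and~\ref{spectral}}

Let $0<\delta\le1$, $\sigma=\delta^{1/(2\kappa)}$ and $q=\gamma/(\gamma+\beta)$. By (S), $|f|_\epsilon\le C\epsilon^q\|f\|_{L_2(\nu)}$. By (B), the class $\delta F_P(\delta)$ has radius at most $C\sigma$ in $L_2(\nu)$. It is contained in $\{c(\ell_g-\ell_{g_P}):0\le c\le1,\ g\in\GG\}$. Under (E), this set can be split into $N_j$ parts of diameter at most $C2^{-j/(2\rho)}$. Since $\rho q<1$, Theorem~\ref{entropy} gives
\[
\omega_n(P,\delta)\le\frac C\delta\sum_{j\ge0}\Big(\frac{2^j}n\Big)^{q/2}\min\{\sigma,2^{-j/(2\rho)}\}\le\frac C\delta\,\sigma^{1-\rho q}\,n^{-q/2}.
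\]
So $\delta_n(P,r_b)\le Cn^{-\kappa q/(2\kappa-1+\rho q)}$, which is \eqref{old}.

Under \eqref{svd}, we also have $|f|_\epsilon^2\le C\sum_{i,y}i^{-2\gamma}\langle f(\cdot,y),\phi_i\rangle^2$ for every $\epsilon$. An ellipsoid with semi-axes of order $i^{-\gamma}$ is covered by $N_j$ balls of radius $C2^{-j\gamma}$ (see \cite{tal}). Hence
\[
\omega_n(P,\delta)\le\frac{C\sigma}\delta\sum_{j\ge0}\min\Big\{\Big(\frac{2^j}n\Big)^{q/2},2^{-j\gamma}\Big\}\le\frac{C\sigma}\delta\,n^{-\frac\gamma{2\gamma+2\beta+1}},
\]
and $\delta_n(P,r_b)\le Cn^{-\kappa\gamma/((2\kappa-1)(\gamma+\beta+1/2))}$. Both rates are slower than $1/n$, so Theorem~\ref{upper} concludes. \qed

\subsection{Proof of Corollary~\ref{half}}

Let $\varphi$ be the standard Gaussian density, $\eta$ the density of $W$, and $\mathcal D=\prod_i(1-\partial_i^2)$. Then $\eta*\mathcal D\phi=\phi$ for every smooth $\phi$ whose derivatives grow at most polynomially. For $\Delta\in K$, put $h=\frac12\varphi\,(\Delta(\cdot,0)-\Delta(\cdot,1))$. Up to a constant independent of $(v,a)$, the quantity $\Delta\ell_{g_{v,a}}$ equals
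\[
T(v,a)=\int_{v\cdot x>a}h(x)\,dx .
\]
Let $\lambda_n=n^{-1/(2\gamma+4s+1)}$, and let $\zeta>0$ be small.

\emph{Upper bound.} Each partial derivative of $T$ is, up to sign, the integral of $\mathsf p h$ over the hyperplane $\{v\cdot x=a\}$, for some $\mathsf p\in\{1,x_1,\dots,x_d\}$. As a function of $a$, this integral has $C^\gamma$ norm at most $C$. Let $\mathcal K$ be a smooth, compactly supported kernel of order at least $\gamma$. For $\lambda\le1$, the integral differs by at most $C\lambda^\gamma$ from
\[
\int h\phi=\int(\eta*h)\,\mathcal D\phi,\qquad\phi(x)=\frac{\mathsf p(x)}\lambda\,\mathcal K\Big(\frac{v\cdot x-a}\lambda\Big).
\]
This quantity is at most $\|u_\Delta\|\,\|\mathcal D\phi\|$ in modulus. The function $\mathcal D\phi$ is supported by a slab of width $C\lambda$, where it is bounded by $C(1+|x|)\lambda^{-1}\prod_i(1+|v_i|/\lambda)^2$. Since $v\cdot X$ is standard Gaussian under $\nu$,
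\[
\|\mathcal D\phi\|\le C\lambda^{-1/2}\prod_i(1+|v_i|/\lambda)^2 .
\]
Let $\sigma$ be the distance from $(v,a)$ to $(v^*,a^*)$. Integrating along a shortest path in the parameter set gives
\[
|\ell_{g_{v,a}}-\ell_{g_P}|_\epsilon\le C\sigma\big\{\lambda^\gamma+\epsilon\,\lambda^{-2s-1/2}(1+\sigma/\lambda)^{2d}\big\}.
\]
Take $\sqrt\delta=\lambda_n^\gamma n^{(2d+1)\zeta}$, and define $\lambda$ by $\lambda^\gamma=n^{-\zeta}\max(\sigma,\sqrt\delta)$. For large $n$ we have $\lambda_n\le\lambda\le1$, and $\sigma/\lambda\le n^\zeta$ because $\gamma\ge1$. Also $n^{-1/2}\lambda_n^{-2s-1/2}=\lambda_n^\gamma$. Dividing by $\delta+\EE_P\ge c\max(\sigma^2,\delta)$, we obtain
\[
e_j(F_P(\delta))\le C2^{j/2}n^{-\zeta}.
\]
The parametrization of $F_P(\delta)$ is $C\delta^{-2}$-Lipschitz into $L_1(\nu)$. So $e_j(F_P(\delta))\le1/n$ as soon as $2^j\ge C\log n$. Theorem~\ref{entropy} now gives
\begin{equation}\label{hu}
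\omega_n\big(P,\lambda_n^{2\gamma}n^{(4d+2)\zeta}\big)\le Cn^{-\zeta}\sqrt{\log n}.
\end{equation}

\emph{Lower bound.} Take smooth compactly supported functions $\chi\ge0$ on $\R^d$ and $\mathcal K_0$ on $\R$, with $\chi(a^*v^*)>0$ and $\mathcal K_0^{(2s)}(0)\ne0$. Put
\[
h_0(x)=c_0\lambda_n^{\gamma+2s}\chi(x)\,\mathcal K_0\Big(\frac{v^*\cdot x-a^*}{\lambda_n}\Big),\qquad h=\mathcal Dh_0,\qquad\Delta(\cdot,0)=-\Delta(\cdot,1)=h/\varphi .
\]
The operator $\mathcal D$ differentiates $\mathcal K_0$ at most $2s$ times, so the $C^\gamma$ norm of $\Delta$ is at most $Cc_0$. Moreover $\eta*h=h_0$, which gives $\|u_\Delta\|^2\le Cc_0^2\lambda_n^{2\gamma+4s+1}$. For small $c_0$, we thus have $\Delta\in K$ and $\|u_\Delta\|\le\epsilon_0$. Uniformly on the support of $\chi$,
\[
h(x)=c_0\lambda_n^\gamma\Big\{(-1)^s\prod_{i:v_i^*\ne0}(v_i^*)^2\;\chi(x)\,\mathcal K_0^{(2s)}\Big(\frac{v^*\cdot x-a^*}{\lambda_n}\Big)+O(\lambda_n)\Big\}.
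\]
For $\sigma=\lambda_n^\gamma n^{-\zeta}=o(\lambda_n)$, it follows that $|T(v^*,a^*+\sigma)-T(v^*,a^*)|\ge c\sigma\lambda_n^\gamma$. The corresponding half-space has excess risk at most $C\sigma^2$. Hence $e_0(F_P(\sigma^2))\ge cn^\zeta$, and Theorem~\ref{entropy} gives
\begin{equation}\label{hl}
\omega_n\big(P,\lambda_n^{2\gamma}n^{-2\zeta}\big)\ge cn^\zeta .
\end{equation}

Since $\zeta$ is arbitrarily small, \eqref{hu} and \eqref{hl} show that $\delta_n(P,r)=\lambda_n^{2\gamma}n^{o(1)}$, both for fixed $r$ and for $r$ a negative power of $\log n$. Theorems~\ref{upper} and~\ref{comp} give the remaining assertions. \qed

\end{document}
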